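# Materializing Supported Solutions: A Dichotomy for Condition Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calautti, Greco, Molinaro and Trubitsyna answer first-order queries in data exchange over *supported solutions*, and they approximate the set of these solutions by a conditional instance. We ask which conditions are needed to represent this set exactly and in polynomial size. We answer the question for every finite language Γ of equality constraints, where a condition is a conjunction of equalities and constraints from Γ.

If Γ is neither Horn nor positive, then for every fixed weakly-acyclic setting, EGDs included, an exact representation can be computed in polynomial time whenever a solution exists. Otherwise, one fixed weakly-acyclic setting without EGDs requires size $2^{n^{\varepsilon}}$ on arbitrarily large sources of size $n$. This holds even for approximations that must be complete for just one fixed universal query besides the positive ones. The lower bounds use no complexity assumption and allow arbitrary auxiliary nulls. For conjunctions of equalities and inequalities, a single target key already forces exact representations of size $2^{\Omega(\sqrt n)}$.

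**Keywords:** Data Exchange, Supported Solutions, Conditional Instances, Horn Conditions, Lower Bounds

## 1 Introduction

In data exchange, a source instance is restructured into a target instance according to *tuple-generating dependencies* (TGDs) and *equality-generating dependencies* (EGDs) (Fagin et al. 2005). To make queries with negation meaningful, Calautti et al. (2023) introduced *supported solutions*. Such a solution is obtained by choosing values for the existential variables and deriving only the facts that these choices force.

The source may be unavailable at query time, so one would like to store all supported solutions in a single target object. Calautti et al. use a *conditional instance*, in which facts may contain nulls and carry conditions on them. Their *approximate conditional solutions* give sound answers to all queries and exact answers to positive ones. They build them with a conditional chase, whose conditions are conjunctions of equalities. The form of the conditions turns out to matter a great deal.

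**Example 1.** Each hub of a delivery network forwards parcels by one unknown mode of transport:

$$
\begin{array}{l}
\mathsf{Hub}(x)\to\exists z\,\mathsf{Mode}(x,z),\qquad \mathsf{Route}(x,m,y)\to\mathsf{Leg}(x,m,y),\qquad \mathsf{Start}(x)\to\mathsf{Reach}(x),\\
\mathsf{Reach}(x),\ \mathsf{Mode}(x,m),\ \mathsf{Leg}(x,m,y)\to\mathsf{Reach}(y).
\end{array}
$$

This setting is weakly-acyclic. Let the source contain $\mathsf{Start}(h_1)$ and, for $1\le i\le n$, the facts $\mathsf{Hub}(h_i)$, $\mathsf{Route}(h_i,\mathsf{air},h_{i+1})$ and $\mathsf{Route}(h_i,\mathsf{rail},h_{i+1})$. Let $\bot_i$ be the mode of $h_i$.

The conditional chase labels a fact with the conjunction of the equalities used to derive it. It skips a step only if the condition is unsatisfiable, or implies the condition of an earlier step with the same TGD and the same frontier values. Hence it derives $\mathsf{Reach}(h_{n+1})$ under each of the $2^n$ pairwise incompatible conditions $\bigwedge_i \bot_i=m_i$, where $m_i\in\{\mathsf{air},\mathsf{rail}\}$. Yet the single condition $\bigwedge_i(\bot_i=\mathsf{air}\vee\bot_i=\mathsf{rail})$ would do.

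The example refutes the polynomial bound on conditional chase sequences stated in Theorem 12 of Calautti et al. (2023). Approximate conditional solutions can still be built in polynomial time, by a much cruder construction (Theorem 2). But the example raises a question that does not depend on any algorithm:

> *Which kinds of conditions allow the supported solutions to be stored exactly, in polynomial size?*

There are two natural candidates. *Positive* conditions add the disjunction that Example 1 lacks. *Horn* conditions have the same shape as dependencies, and are the classical device for enforcing them on incomplete data (Grahne 1989). We show that both fail, and that every other finite language of equality constraints succeeds on all weakly-acyclic settings, whenever a solution exists (Theorem 3).

The main difficulty is the lower bound for Horn conditions. A representation need not *compute* which facts follow from given choices. It only has to *range over* the right instances, and it may use its nulls in any way it likes. Our upper bound exploits this freedom by guessing a solution together with a proof of its correctness. To show that Horn conditions cannot profit from it, we prove that a map described by few intersection-closed families cannot range over a good error-correcting code (Lemma 8).

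Finally, we consider settings whose target dependencies are all EGDs. There Horn conditions suffice, while conjunctions of equalities and inequalities fail already for one key (Theorems 10 and 11).

## 2 Preliminaries

**Basics.** We use disjoint countably infinite sets $\mathsf{Const}$ of constants and $\mathsf{Null}$ of nulls, with $0,1\in\mathsf{Const}$. Schemas are finite. An *instance* is a finite set of facts over constants and nulls, and source instances contain no nulls. A *query* is a first-order formula, possibly with constants, under the active domain semantics. A *positive query* is a union of conjunctive queries.

**Data Exchange Settings.** A TGD has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf y,\mathbf z)$, where $\varphi$ and $\psi$ are conjunctions of atoms. The tuple $\mathbf y$ is its *frontier*. An EGD has the form $\varphi(\mathbf x)\to x=x'$. A *setting* $\mathcal S$ consists of a source schema, a target schema, finitely many source-to-target TGDs, and finitely many target TGDs and EGDs. It is *TGD-only* if it has no EGDs. A *solution* of a source instance $I$ is a target instance $J$ such that $I\cup J$ satisfies all dependencies. It is *universal* if it maps homomorphically into every solution.

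The *dependency graph* has the target positions as nodes. For each target TGD and each body position of a frontier variable $y$, it has a normal edge to every head position of $y$ and a special edge to every head position of an existential variable. The setting is *weakly-acyclic* if no cycle contains a special edge. In all complexity statements the setting is fixed.

**Supported Solutions.** An *ex-choice* $\gamma$ assigns constants to the existential variables of each TGD, for each tuple of constants given to its frontier. Replace each TGD by all its ground versions that agree with $\gamma$. A *supported solution* of $I$ is an inclusion-minimal solution of the resulting dependencies, for some $\gamma$.

We write $\mathsf{ssol}(I,\mathcal S)$ for the set of supported solutions, and $\mathsf{scert}_{\mathcal S}(I,Q)$ for the intersection of $Q(J)$ over this set. Supported solutions are solutions. If $Q$ is positive and $U$ is a universal solution, then $\mathsf{scert}_{\mathcal S}(I,Q)$ consists of the null-free tuples of $Q(U)$ (Calautti et al. 2023, Theorem 2 and Corollary 1). The next lemma collects facts that are essentially in that paper and in Fagin et al. (2005).

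**Lemma 1.** *Let $\mathcal S$ be a weakly-acyclic setting.*

1. *For some polynomial $p$, each $J\in\mathsf{ssol}(I,\mathcal S)$ has at most $p(|I|)$ facts and at most $p(|I|)$ constants.*
2. *Deciding whether $J\in\mathsf{ssol}(I,\mathcal S)$ is in NP. The answer is invariant under permutations of $\mathsf{Const}$ that fix the constants of $I$ and $\mathcal S$.*
3. *If $\mathsf{ssol}(I,\mathcal S)\neq\emptyset$, a universal solution and a supported solution can be computed in polynomial time.*

*Proof.* The ground TGDs given by $\gamma$ have a least model containing $I$. Let $J_\gamma$ be its target part. EGDs are inherited by subsets, so the supported solutions are the finite $J_\gamma$ that satisfy the EGDs.

Let the rank of a position be the largest number of special edges on a path ending in it. A value at a position of rank $k$ in $J_\gamma$ is a constant of $I$ or $\mathcal S$, or is chosen by a source-to-target TGD, or is chosen by a target TGD for a frontier tuple whose values occur at ranks below $k$. Item 1 follows by induction on $k$.

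For Item 2, guess $\gamma$ on the frontier tuples over the constants of $I\cup J$, and check that $J_\gamma=J$ and that the EGDs hold. Invariance follows by renaming $\gamma$.

For Item 3, the chase computes a universal solution in polynomial time (Fagin et al. 2005). Replace its nulls by fresh constants, and let $\gamma$ choose its witnesses inside the resulting solution. Then $J_\gamma$ is a subset of that solution, so it satisfies the EGDs. ∎

**Conditional Instances.** A *condition* is a Boolean combination of equalities between constants and nulls. A *conditional instance* $\mathcal J$ is a finite set of *conditional facts* $\langle\alpha,\phi\rangle$, where $\alpha$ is a fact and $\phi$ a condition. Its *size* $\|\mathcal J\|$ is its number of symbols, with conditions written as formulas.

A *valuation* $\nu$ maps nulls to constants and fixes constants. Its *world* is $\{\nu(\alpha)\mid\langle\alpha,\phi\rangle\in\mathcal J,\ \nu\models\phi\}$. The set of all worlds is $\mathsf{pw}(\mathcal J)$, and $\mathsf{con\text{-}cert}(\mathcal J,Q)$ is the intersection of $Q(W)$ over all worlds $W$.

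Given $I$ and $\mathcal S$, we call $\mathcal J$ *complete for* $Q$ if $\mathsf{con\text{-}cert}(\mathcal J,Q)=\mathsf{scert}_{\mathcal S}(I,Q)$. It is an *approximate conditional solution* if $\mathsf{ssol}(I,\mathcal S)\subseteq\mathsf{pw}(\mathcal J)$ and it is complete for all positive queries.

## 3 Exact Conditional Solutions

We first show that approximate conditional solutions are cheap, even with EGDs.

**Theorem 2.** *Let $\mathcal S$ be a weakly-acyclic setting. Given $I$ with $\mathsf{ssol}(I,\mathcal S)\ne\emptyset$, one can compute in polynomial time an approximate conditional solution in which every condition is $\mathsf{true}$ or a single equality.*

*Proof.* Take a universal solution $U$, with all conditions $\mathsf{true}$. For each target relation $R$, add $p(|I|)$ conditional facts $\langle R(\bot_1,\dots,\bot_k),\bot_0=1\rangle$, each with its own fresh nulls.

Every supported solution is a world, since $U$ maps into it and the added facts can supply the rest. Hence $\mathsf{con\text{-}cert}$ is contained in $\mathsf{scert}$. Conversely, every world contains a homomorphic image of $U$. So for positive $Q$, the null-free tuples of $Q(U)$ are answers in every world. ∎

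In this construction every fact is possible, so it is of little use for negation. This motivates a stronger notion.

**Definition 1 (Exact Conditional Solution).** A conditional instance $\mathcal J$ is an *exact conditional solution* of $I$ w.r.t. $\mathcal S$ if $\mathsf{pw}(\mathcal J)=\mathsf{ssol}(I,\mathcal S)$.

An approximate conditional solution is exact if and only if it is complete for every query. Indeed, an unsupported world $W$ is detected by the sentence stating that the instance differs from $W$.

**Definition 2 (Condition Language).** A *constraint* is a Boolean combination of equalities between variables. A *condition language* Γ is a finite set of constraints. A *Γ-atom* is obtained from a member of Γ by substituting constants, nulls or variables for its variables. A *Γ-condition* is a conjunction of equalities and Γ-atoms.

A formula is *Horn* if it is a conjunction of clauses, each consisting of inequalities and at most one equality. It is *positive* if it is built from equalities, $\mathsf{true}$ and $\mathsf{false}$ with $\wedge$ and $\vee$. The language Γ is *Horn* (resp., *positive*) if each of its members is equivalent to a Horn (resp., positive) formula.

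**Example 2.** The conditional chase uses $\Gamma=\emptyset$, which is both Horn and positive. The language $\{x\ne y\}$ gives the conjunctions of equalities and inequalities of Abiteboul et al. (1991), and it is Horn. The language $\{x=y\vee x=z\}$ is positive. The union of the last two is neither.

We can now state the main result.

**Theorem 3 (Dichotomy).** *There are a TGD-only weakly-acyclic setting $\mathcal S^\star$, a Boolean universal query $Q^\star$ and $\varepsilon>0$ such that the following holds for every condition language Γ.*

1. *Suppose that Γ is neither Horn nor positive, and let $\mathcal S$ be any weakly-acyclic setting. Given $I$ with $\mathsf{ssol}(I,\mathcal S)\neq\emptyset$, an exact conditional solution with Γ-conditions can be computed in polynomial time.*
2. *Suppose that Γ is Horn or positive. Then $\mathcal S^\star$ has arbitrarily large source instances $I$ for which every approximate conditional solution with Γ-conditions that is complete for $Q^\star$ has size at least $2^{|I|^\varepsilon}$. In particular, this bound holds for the exact ones.*

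Item 1 is consistent with the coNP-hardness of supported certain answers, because querying a conditional instance is itself coNP-hard.

When Γ contains $x\neq y$, the dividing line is the one that Bodirsky and Kára (2008) found for satisfiability, which is polynomial for Horn languages and NP-complete for the others. Among these languages, the succinct ones are thus precisely those on the NP-complete side.

Item 1 is proved in Section 4, and Item 2 in Sections 5 and 6.

## 4 Materialization in Polynomial Time

We use the following result of Bodirsky, Chen and Pinsker (2010, Theorem 4 and Theorem 13(1)–(2)), which builds on Bodirsky and Kára (2008).

**Theorem 4.** *If Γ is not Horn, then over a countably infinite domain every constraint is equivalent to an existentially quantified conjunction of equalities, inequalities and constant-free Γ-atoms.*

Our language need not contain inequality. The next lemma recovers enough of it by using constants.

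**Lemma 5.** *Let Γ be neither Horn nor positive. There is a finite set $F\subseteq\mathsf{Const}\setminus\{0,1\}$ with the following properties.*

1. *Some Γ-atom $N(x,y)$ is equivalent to $x\ne y$ for all values $x,y\notin F$.*
2. *For every finite $K\supseteq F$, the statement $x\notin K$ is a conjunction of $|K|$ Γ-atoms.*
3. *Every constraint is equivalent to a disjunction of Γ-conditions.*
4. *There is a Γ-condition $\mathit{Cl}(x_1,\dots,x_6,\mathbf w)$ such that $\exists\mathbf w\,\mathit{Cl}$ holds if and only if all $x_i$ lie outside $F$ and $x_1=x_2\vee x_3=x_4\vee x_5=x_6$.*

*Proof.* Suppose that a constraint stays true whenever two values of a satisfying tuple are identified. Then it is positive: take the disjunction, over its satisfying equality patterns, of the conjunction of the equalities in the pattern. So some member of Γ has a satisfying tuple that is falsified by identifying two of its values. Replace these two values by $x$ and $y$, and keep the other values as constants $c_1,\dots,c_k\notin\{0,1\}$. This gives $N$. Let $F=\{c_0,c_1,\dots,c_k\}$, with a new constant $c_0\notin\{0,1\}$. Then Item 1 holds.

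The atom $N(x,c_0)$ is true outside $F$ and false at $c_0$. For $d\in K$, rename its constants by a permutation of $K$ that sends $c_0$ to $d$. The new atom is true outside $K$ and false at $d$. The conjunction over all $d\in K$ proves Item 2.

For Item 3 it suffices, by disjunctive normal form, to express $x\ne y$. It is the disjunction of the following Γ-conditions, where $c\neq c'$ range over $F$:

- $x\notin F\wedge y\notin F\wedge N(x,y)$;
- $x=c\wedge y\notin F$, and $y=c\wedge x\notin F$, for each $c\in F$;
- $x=c\wedge y=c'$.

For Item 4, apply Theorem 4 over the domain $\mathsf{Const}\setminus F$. Replace inequalities by $N$, and use Item 2 to keep all variables outside $F$. ∎

The conditional instance we build guesses a supported solution together with a certificate. If the guess is wrong, it falls back to one fixed supported solution. Such a default output is a standard device in proof complexity (Cook and Reckhow 1979).

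**Proof of Theorem 3, Item 1.** Let $K$ consist of $F$ and the constants of $I$ and $\mathcal S$. Take nulls $v_1,\dots,v_{p(|I|)}$, and let $H$ be the set of all target facts over $K$ and these nulls. It has polynomial size.

Call $X\subseteq H$ *good* if replacing the $v_i$ by distinct constants outside $K$ turns $X$ into a supported solution. By Lemma 1, this does not depend on the constants used, every supported solution arises in this way, and goodness is in NP. The Cook–Levin construction therefore gives, in polynomial time, a 3-CNF $\chi$ with variables $b_\alpha$ for $\alpha\in H$, and auxiliary variables, whose models project exactly onto the good sets.

Regard the variables of $\chi$ as nulls. Read a literal $b$ as $b=1$ and a literal $\neg b$ as $b=0$. Let Φ be the conjunction of:

- $v_i\notin K$ for all $i$, and $N(v_i,v_j)$ for all $i<j$;
- for each clause of $\chi$, the copy of $\mathit{Cl}$ that expresses it, with fresh nulls for $\mathbf w$.

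Then Φ is a Γ-condition of polynomial size. By Lemma 5(3), the negation of each of its atoms is a disjunction of boundedly many Γ-conditions of bounded size. Thus $\neg\Phi\equiv\psi_1\vee\dots\vee\psi_q$, for polynomially many Γ-conditions $\psi_j$. Compute a supported solution $J_0$, and put

$$
\mathcal J=\{\langle\alpha,\ \Phi\wedge b_\alpha=1\rangle\mid\alpha\in H\}\ \cup\ \{\langle\beta,\psi_j\rangle\mid\beta\in J_0,\ 1\le j\le q\}.
$$

If $\nu\not\models\Phi$, the world of $\nu$ is $J_0$. If $\nu\models\Phi$, the values $\nu(v_i)$ are distinct and outside $K$, and making $b$ true exactly when $\nu(b)=1$ satisfies $\chi$. The world is then $\nu(X)$ for a good set $X$, so it is supported.

Conversely, every supported solution is $\nu(X)$ for a good $X$ and some $\nu$ that maps the $v_i$ to distinct constants outside $K$. Extend $\nu$ by a $\{0,1\}$-valued model of $\chi$ that projects onto $X$, and by witnesses for the copies of $\mathit{Cl}$. The resulting world is $\nu(X)$. ∎

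## 5 A Lower Bound for Positive Conditions

We begin with the setting used for both lower bounds.

**The setting $\mathcal S^\star$.** The source relations are $\mathsf{In}/1$, $\mathsf{Test_s}/3$, $\mathsf{And_s}/3$ and $\mathsf{Or_s}/3$. The last three are copied to target relations $\mathsf{Test}$, $\mathsf{And}$ and $\mathsf{Or}$. The other TGDs are

$$
\begin{array}{ll}
\mathsf{In}(x)\to\exists z\,\mathsf{Val}(x,z), & \mathsf{Test}(g,x,v),\mathsf{Val}(x,v)\to\mathsf{On}(g),\\
\mathsf{Or}(g,a,b),\mathsf{On}(a)\to\mathsf{On}(g), & \mathsf{Or}(g,a,b),\mathsf{On}(b)\to\mathsf{On}(g),\\
\mathsf{And}(g,a,b),\mathsf{On}(a),\mathsf{On}(b)\to\mathsf{On}(g).
\end{array}
$$

No target TGD has an existential variable, so $\mathcal S^\star$ is weakly-acyclic. The query $Q^\star$ is the universal closure of the conjunction of

$$
\begin{array}{l}
\mathsf{Val}(x,v)\wedge\mathsf{Val}(x,v')\to v=v',\\
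\mathsf{Test}(g,x,v)\to(\mathsf{On}(g)\leftrightarrow\mathsf{Val}(x,v)),\\
\mathsf{And}(g,a,b)\to(\mathsf{On}(g)\leftrightarrow(\mathsf{On}(a)\wedge\mathsf{On}(b))),\\
\mathsf{Or}(g,a,b)\to(\mathsf{On}(g)\leftrightarrow(\mathsf{On}(a)\vee\mathsf{On}(b))).
\end{array}
$$

Exact conditional solutions for $\mathcal S^\star$ exist in every condition language. It suffices to use one null $\bot_x$ for each fact $\mathsf{In}(x)$, and to list $\mathsf{On}(g)$ under every conjunction of tested equalities $\bot_x=v$ that derives it. Only their size is in question.

A *circuit* $B$ has inputs $x_1,\dots,x_n$, which take values in $\mathsf{Const}$, and a sequence of gates ending in an output gate $o$. Each gate is a test $x_i=0$ or $x_i=1$, or the conjunction or disjunction of two earlier gates. We name inputs and gates by distinct constants other than $0$ and $1$. The source instance $I_B$ contains the facts $\mathsf{In}(x_i)$ and one defining fact for each gate. For brevity, call $\mathcal J$ *adequate for $B$* if it is an approximate conditional solution of $I_B$ w.r.t. $\mathcal S^\star$ that is complete for $Q^\star$.

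**Lemma 6.** *Let $\mathcal J$ be adequate for $B$. In each world $W$, every input $x_i$ has exactly one value $a_i$ with $\mathsf{Val}(x_i,a_i)\in W$, and $\mathsf{On}(o)\in W$ if and only if $B$ accepts $(a_1,\dots,a_n)$. Every tuple of constants arises in this way from some world.*

*Proof.* There is one supported solution for each tuple $(a_1,\dots,a_n)$. It consists of the copied facts, the facts $\mathsf{Val}(x_i,a_i)$, and $\mathsf{On}(g)$ for the true gates $g$. All of them are worlds, which gives the last claim. All of them satisfy $Q^\star$, so every world does. By completeness for positive queries, every world contains the copied facts and some value for each input. By $Q^\star$, this value is unique, and induction on the gates shows that $\mathsf{On}$ holds exactly at the true ones. ∎

From now on, Θ denotes the finite set consisting of $0$, $1$ and all constants and nulls of the conditional instance and the source instance at hand.

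Raz and McKenzie (1999) proved that, for some $\varepsilon'>0$, there is an infinite family of monotone Boolean functions that have monotone circuits of size $n^{O(1)}$ but require monotone depth $\Omega(n^{\varepsilon'})$, where $n$ is the number of variables. Monotone formulas can be balanced (Wegener 1983), so these functions require monotone formulas of size $2^{\Omega(n^{\varepsilon'})}$. Let $B_n^+$ be the polynomial-size circuits, with the $i$-th variable replaced by the test $x_i=1$.

**Theorem 7.** *If $\mathcal J$ is adequate for $B_n^+$ and all its conditions are positive formulas, then $\|\mathcal J\|\ge 2^{\Omega(n^{\varepsilon'})}$.*

*Proof.* Let $\nu_0$ send the nulls of $\mathcal J$ injectively to constants outside Θ. It satisfies only equalities of the form $t=t$. Hence a positive condition that it satisfies holds under every valuation.

The world of $\nu_0$ gives each $x_i$ a value. So $\mathcal J$ contains a fact $\mathsf{Val}(x_i,t_i)$ with a valid condition. By Lemma 6, the value of $x_i$ in the world of any $\nu$ is $\nu(t_i)$. Since all tuples of values arise, $t_1,\dots,t_n$ are distinct nulls.

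For $u\in\{0,1\}^n$, let $\nu_u$ send $t_i$ to $1$ when $u_i=1$, and agree with $\nu_0$ otherwise. By Lemma 6, $B_n^+$ accepts $u$ if and only if $\nu_u$ satisfies

$$
\bigvee_{\langle\mathsf{On}(t),\phi\rangle\in\mathcal J}(\phi\wedge t=o).
$$

As a function of $u$, each equality in this formula is a truth constant, some $u_i$, or some $u_i\wedge u_j$. We obtain a monotone formula of size $O(\|\mathcal J\|)$ for the function of $B_n^+$. ∎

## 6 A Lower Bound for Horn Conditions

The previous proof found, for each input, a null that always carries its value. With inequalities there need be no such null, and a different argument is required.

**Types.** The *type* of a valuation $\nu$ is the set $\{(t,u)\in\Theta^2\mid\nu(t)=\nu(u)\}$. The types are exactly the equivalence relations on Θ that keep distinct constants apart.

Let $\alpha=R(\mathbf c)$ be a fact over the constants of Θ, and let $\kappa=\langle R(\mathbf t),\phi\rangle$ be a conditional fact. We write $T(\kappa,\alpha)$ for the set of types that satisfy $\phi\wedge\mathbf t=\mathbf c$. A world contains $\alpha$ if and only if its type lies in some $T(\kappa,\alpha)$.

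If $\phi$ is Horn, then $T(\kappa,\alpha)$ is closed under intersection. Indeed, if the intersection of two of its types contains the premises of a clause, then both types contain the premises, and so both contain the conclusion.

**Codes.** We use the standard existence of unique-neighbor expanders (see Sipser and Spielman 1996). There are constants $0<\delta\le1$ and $d$ such that, for infinitely many $n$, there are at most $n/2$ nonempty subsets of $\{1,\dots,n\}$, called *checks*, each of size at most $d$, with the following property:

> (U) Every nonempty set of fewer than $\delta n$ coordinates meets some check in exactly one coordinate.

Let $C_n\subseteq\{0,1\}^n$ consist of the words with even parity on every check. Then $|C_n|\ge2^{n/2}$. By (U), distinct words of $C_n$ differ in at least $\delta n$ coordinates.

The key lemma is purely combinatorial.

**Lemma 8.** *Let $0<\delta\le 1$ and $s\ge2$. Let $\mathcal L$ be an intersection-closed family of subsets of a set $E$ with $|E|\le s$. Let $f:\mathcal L\to\{0,1\}^n$ be a map whose distinct values differ in at least $\delta n$ coordinates.*

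*Suppose that there are at most $s$ intersection-closed subfamilies of $\mathcal L$, called* pieces*, each with a* label *in $\{1,\dots,n\}\times\{0,1\}$, such that for every $(i,b)$ the pieces with label $(i,b)$ have union $\{y\in\mathcal L\mid f(y)_i=b\}$. Then*

$$\ln|f(\mathcal L)|=O(\ln^{10}s),$$

*where the constant depends only on $\delta$.*

*Proof.* We will sample random pieces and evaluate $f$ on an intersection of sets that lie in all of them. Unless the range of $f$ is small, the last sample will have to change the value of $f$ both rarely and often. Fix the parameters

$$
g=\lfloor 8/\delta^2\rfloor+1,\quad w=\lceil\log_2(g(s+1)^3)\rceil,\quad h=gw,\quad r=h^2,
$$
$$
R=8r^2,\quad \eta=\frac1{18r^2},\quad M=(s+1)^{R+1}.
$$

Add to $E$ a new element $*$ that lies in no member of $\mathcal L$. Now $|E|\le s+1$.

*Step 1: Reduction to a covering claim.* Let $V\subseteq\mathcal L$ be a nonempty family on which $f$ is injective. For a label $\lambda$, let $\ell_\lambda(V)$ be the number of pieces with that label that meet $V$. Call $\lambda$ *live* if $\ell_\lambda(V)>0$. There are between $n$ and $2n$ live labels.

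A *random piece* is drawn by choosing a live label uniformly, and then uniformly a piece with that label that meets $V$. A subfamily $U\subseteq V$ is *thin* if a random piece is disjoint from $U$ with probability greater than $\eta$.

**Claim.** *If $|V|\ge2$, then $V$ is a union of at most $M$ thin subfamilies.*

To see that the claim suffices, let $\Psi(V)=\sum_\lambda\ln(1+\ell_\lambda(V))$, so that $0\le\Psi(V)\le2n\ln(1+s)$. For a thin $U\subseteq V$, the inequality $\ln(a/b)\ge(a-b)/a$ gives

$$
\Psi(V)-\Psi(U)\ \ge\sum_{\lambda\text{ live}}\frac{\ell_\lambda(V)-\ell_\lambda(U)}{2\ell_\lambda(V)}\ \ge\ \frac{\eta n}{2}.
$$

Thin subfamilies are proper, so induction on $|V|$ yields $|V|\le M^{2\Psi(V)/(\eta n)}$. Hence

$$
\ln|V|\le\frac4\eta\,\ln(1+s)\ln M=O(r^4\ln^2s)=O(\ln^{10}s).
$$

Taking $V$ with $f(V)=f(\mathcal L)$ proves the lemma. It remains to prove the claim. From now on $V$, and with it the distribution of a random piece, is fixed.

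*Step 2: Removing thin cells.* For $U\subseteq V$ and a set $A$ of pieces, let $U[A]$ consist of the members of $U$ that lie in every piece of $A$. A *cell* of $U$ is a family $\{y\in U[A]\mid a\notin y\}$, where $|A|\le R$ and $a\in E$.

Start with $U=V$, and repeatedly delete from $U$ a nonempty thin cell, as long as there is one. Each pair $(A,a)$ is used at most once, since its cell is empty afterwards. So at most $M$ cells are deleted. If $U$ ends up empty, the claim holds. We assume that it does not, and derive a contradiction.

For the final $U$, define

$$z(A)=\bigcap_{y\in U[A]}y,$$

with $z(A)=E$ when $U[A]=\emptyset$. The map $z$ is monotone. We have $z(A)\in\mathcal L$ if and only if $*\notin z(A)$, and in that case $z(A)$ lies in every piece of $A$. Also $*\notin z(\emptyset)$.

If $|A|\le R$ and $a\notin z(A)$, then the cell of $(A,a)$ is nonempty, hence not thin. So a random piece $\tau$ meets this cell with probability at least $1-\eta$, and then $a\notin z(A\cup\{\tau\})$. Iterating, we get the following for a set $X$ of $k$ independent random pieces and any $e\subseteq E$:

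$$
\text{if } e\not\subseteq z(A)\text{ and }|A|+k\le R,\quad\text{then}\quad\Pr[\,e\subseteq z(A\cup X)\,]\le k\eta. \tag{1}
$$

*Step 3: Witnesses are small.* Fix $e\subseteq E$ and a set $P$ of at most $r$ pieces. Given pieces $\tau_1,\dots,\tau_q$, a *witness for $e$ over $P$* is a set $S$ of indices such that $e\subseteq z(P\cup\{\tau_i\mid i\in S\})$. We show that, for $q\le r$ independent random pieces,

$$
\Pr[\text{some inclusion-minimal witness has more than } w \text{ elements}]\le2^{-w}. \tag{2}
$$

Fix $1\le k\le r$ and put $\theta=k/(6r)$. Let $\mathcal F$ be the set of $k$-tuples of pieces whose full index set is a minimal witness. It suffices to show that $\Pr[\mathcal F]\le\theta^k$. Indeed, $\binom qk\theta^k\le(3r/k)^k\theta^k=2^{-k}$, and summing over $k>w$ gives (2).

Suppose that $\Pr[\mathcal F]>\theta^k$. Consider the partially filled $k$-tuples whose random completion lies in $\mathcal F$ with probability greater than $\theta^\ell$, where $\ell$ is the number of empty places. Choose such a tuple $Y$ with $\ell$ minimal, and let $\rho>\theta^\ell$ be its probability. Then $\ell\ge1$. Since $Y$ is a proper part of a minimal witness, $e\not\subseteq z(P\cup Y)$.

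Draw $6r$ independent random pieces for each empty place. Let $Z$ count how many of the $(6r)^\ell$ ways to select one draw per place complete $Y$ to a member of $\mathcal F$. Then $\mathbb E Z=(6r)^\ell\rho$.

Two selections that use the same draw in exactly $t\ge1$ places both succeed with probability at most $\rho\,\theta^{\ell-t}\le\rho^2\theta^{-t}$, by the minimality of $\ell$. For $t=0$ the probability is $\rho^2$. There are at most $\binom\ell t(6r)^{2\ell-t}$ such ordered pairs of selections. Therefore

$$
\frac{\mathbb E Z^2}{(\mathbb E Z)^2}\le\Bigl(1+\frac1{6r\theta}\Bigr)^{\ell}=\Bigl(1+\frac1k\Bigr)^\ell<3.
$$

By the Cauchy–Schwarz inequality, $\Pr[Z>0]>1/3$. But $Z>0$ implies $e\subseteq z(P\cup Y\cup X)$, where $X$ consists of the at most $6r^2$ draws. Since $2r+6r^2\le R$, inequality (1) bounds this probability by $6r^2\eta=1/3$. This contradiction proves (2).

*Step 4: The last sample rarely changes a given bit.* Draw independent random pieces $\tau_1,\dots,\tau_r$, and put

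$$
P=\{\tau_1,\dots,\tau_{r-h}\},\quad z_0=z(P),\quad z_1=z(\{\tau_1,\dots,\tau_{r-1}\}),\quad z_2=z(\{\tau_1,\dots,\tau_r\}).
$$

Then $z_0\subseteq z_1\subseteq z_2$, and $z_2\in\mathcal L$ implies $z_1\in\mathcal L$. For a coordinate $j$, let $\Delta_j$ be the event that $z_2\in\mathcal L$ and $f(z_1)_j\ne f(z_2)_j$. We show that

$$\Pr[\Delta_j]\le3/g. \tag{3}$$

For a piece $\sigma$, let $\mathrm{cl}_\sigma(e)$ be the least member of $\sigma$ that contains $e$, or $E$ if there is none. This operator is monotone, and $e\subseteq\mathrm{cl}_\sigma(e)$. For an ordered pair of disjoint pieces $\sigma,\sigma'$, consider the increasing chain

$$e_0=\emptyset,\qquad e_{t+1}=\mathrm{cl}_{\sigma'}(\mathrm{cl}_\sigma(e_t)).$$

Its limit is fixed by both operators and cannot lie in both pieces, so the limit is $E$. All these chains together contain at most $s^2(s+2)$ sets, and they do not depend on the samples. Define two bad events:

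- $\mathcal B_1$: some set in one of the chains has a minimal witness over $\emptyset$, among $\tau_1,\dots,\tau_{r-1}$, with more than $w$ elements.
- $\mathcal B_2$: for some piece $\sigma$, the set $\mathrm{cl}_\sigma(z_0)$ has a minimal witness over $P$, among the last $h$ samples, with more than $w$ elements.

Apply (2), conditioning on the first $r-h$ samples in the case of $\mathcal B_2$. This gives

$$\Pr[\mathcal B_1\cup\mathcal B_2]\le(s^2(s+2)+s)\,2^{-w}\le1/g.$$

For each $y\in\mathcal L$, fix a piece $\sigma_j(y)$ with label $(j,f(y)_j)$ that contains $y$. On $\Delta_j$, the pieces $\sigma=\sigma_j(z_2)$ and $\sigma'=\sigma_j(z_1)$ are disjoint. Let $e$ be the last set of their chain that is contained in $z_1$. Then $\mathrm{cl}_\sigma(e)\not\subseteq z_1$, since otherwise $z_1\in\sigma'$ would also contain the next set of the chain. By monotonicity, one of the following holds:

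$$
\text{(a)}\ \ e\not\subseteq z_0,\qquad\qquad\text{(b)}\ \ \mathrm{cl}_\sigma(z_0)\not\subseteq z_1.
$$

For (a), observe that the event $\Delta_j\setminus\mathcal B_1$ and the set $e$ are invariant under permutations of the first $r-1$ samples. On this event, $e$ has a witness over $\emptyset$ of size at most $w$ among these samples. Apply a uniformly random such permutation, which preserves the distribution. Case (a) requires that some element of the witness lands after position $r-h$. Hence

$$\Pr[\Delta_j,\ \neg\mathcal B_1,\ \text{(a)}]\le\frac{w(h-1)}{r-1}\le\frac{wh}r=\frac1g.$$

For (b), the event $\{z_2\in\mathcal L\}\setminus\mathcal B_2$, the piece $\sigma$ and the set $z_0$ are invariant under permutations of the last $h$ samples. On this event $z_0\subseteq z_2\in\sigma$, so $\mathrm{cl}_\sigma(z_0)\subseteq z_2$. Thus $\mathrm{cl}_\sigma(z_0)$ has a witness over $P$ of size at most $w$ among these samples. After a uniformly random such permutation, case (b) requires that the witness includes position $r$. Hence

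$$\Pr[\Delta_j,\ \neg\mathcal B_2,\ \text{(b)}]\le\frac wh=\frac1g.$$

Adding the three bounds proves (3).

*Step 5: The last sample often changes the value of $f$.* Let Δ be the event that $z_2\in\mathcal L$ and $f(z_1)\neq f(z_2)$. On Δ, at least $\delta n$ of the events $\Delta_j$ occur. So (3) gives $\Pr[\Delta]\le3/(g\delta)$.

On the other hand, $f$ takes two distinct values on $V$. So there are at least $\delta n$ coordinates at which both labels are live. Condition on the first $r-1$ samples, with $z_1\in\mathcal L$. With probability at least $\delta/2$, the label $(i,b)$ of $\tau_r$ satisfies $b\neq f(z_1)_i$. If moreover $z_2\in\mathcal L$, then $z_2\in\tau_r$, so $f(z_2)_i=b$ and Δ occurs. By (1) with $e=\{*\}$,

$$\Pr[\Delta]\ge\frac\delta2-\Pr[z_2\notin\mathcal L]\ge\frac\delta2-r\eta\ge\frac\delta2-\frac1g.$$

The two bounds give $\delta/2\le4/(g\delta)$, that is, $g\le8/\delta^2$. This contradicts the choice of $g$, and the claim follows. ∎

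Let $B_n^H$ be a circuit that accepts exactly the words of $C_n$. It is the conjunction of the tests $x_i=0\vee x_i=1$ and of one constant-size formula per check, so it has $O(n)$ gates.

**Theorem 9.** *If $\mathcal J$ is adequate for $B_n^H$ and all its conditions are Horn formulas, then $\|\mathcal J\|\ge2^{\Omega(n^{1/10})}$.*

*Proof.* Let $m=\|\mathcal J\|$. By Lemma 6, the input values in a world that contains $\mathsf{On}(o)$ form a word of $C_n$, and every word of $C_n$ arises. This word is determined by the type $y$ of the valuation. Call it $f(y)$.

For some conditional fact $\kappa_0$, the family $\mathcal L=T(\kappa_0,\mathsf{On}(o))$ satisfies $|f(\mathcal L)|\ge2^{n/2}/m$. As pieces with label $(i,b)$, take the families $\mathcal L\cap T(\kappa,\mathsf{Val}(x_i,b))$, where $\kappa$ ranges over the conditional facts with relation $\mathsf{Val}$. Lemma 8 applies with $E=\Theta^2$ and $s=\max(|\Theta|^2,2nm)=(m+n)^{O(1)}$. Hence

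$$\tfrac n2\ln2-\ln m=O(\ln^{10}(m+n))$$

whenever the left side is positive, and the bound follows. ∎

**Proof of Theorem 3, Item 2.** If Γ is positive or Horn, every Γ-condition can be rewritten as a positive or Horn formula, respectively. The size grows by a constant factor. Apply Theorem 7 or Theorem 9. In both cases the source has size polynomial in $n$, and the exponent $\varepsilon$ can be chosen independently of Γ. ∎

## 7 Dealing with EGDs Alone

The setting $\mathcal S^\star$ relies on target TGDs. Without them, Horn conditions are enough, as the idea behind Horn tables suggests (Grahne 1989).

**Theorem 10.** *Let $\mathcal S$ be a setting whose target dependencies are all EGDs. Given $I$ with $\mathsf{ssol}(I,\mathcal S)\ne\emptyset$, an exact conditional solution with Horn conditions can be computed in polynomial time.*

*Proof.* Fire each source-to-target TGD once for each frontier tuple of a match in $I$, using fresh nulls, and call the result $U$. The supported solutions are the instances $\nu(U)$ that satisfy the EGDs.

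Consider an EGD and an assignment of a fact of $U$, with the same relation, to each of its body atoms. Write the Horn clause stating that, if the equalities needed for this match hold, then so does the equality in the head. Let Φ be the conjunction of these polynomially many clauses. Then $\nu\models\Phi$ if and only if $\nu(U)$ satisfies the EGDs.

Take the conditional facts $\langle\alpha,\Phi\rangle$ for $\alpha\in U$. Add $\langle\beta,\neg c\rangle$ for every clause $c$ of Φ and every fact $\beta$ of one fixed supported solution. Each $\neg c$ is a conjunction of equalities and an inequality, hence Horn. The worlds are exactly the supported solutions. ∎

We now show that conjunctions of equalities and inequalities are not enough. Let $\mathcal S_{\mathrm{key}}$ have source relations $\mathsf{Add}/3$ and $\mathsf{Sum}/3$, the target relation $\mathsf{Op}/3$, and the dependencies

$$
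\begin{array}{l}
\mathsf{Add}(a,b,c)\to\mathsf{Op}(a,b,c),\\
\mathsf{Sum}(x,y,u)\to\exists a,b,c\ \ \mathsf{Op}(x,x,a),\mathsf{Op}(y,y,b),\mathsf{Op}(u,u,c),\mathsf{Op}(a,b,c),\\
\mathsf{Op}(a,b,c),\mathsf{Op}(a,b,c')\to c=c'.
\end{array}
$$

Its only target dependency is a key.

**Theorem 11.** *For infinitely many $n$, the setting $\mathcal S_{\mathrm{key}}$ has a source instance with $O(n)$ facts and with supported solutions, for which every exact conditional solution whose conditions are conjunctions of equalities and inequalities has size $2^{\Omega(\sqrt n)}$.*

*Proof.* The source contains $\mathsf{Add}(a,b,a\oplus b)$ for all $a,b\in\{0,1\}$. Take new constants $x_1,\dots,x_n$. For each check of $C_n$ and each coordinate $i$ in it, let $j_1,\dots,j_k$ be the other coordinates of the check. With $u_0=0$ and fresh constants $u_1,\dots,u_k$, add the facts

$$\mathsf{Sum}(u_{l-1},x_{j_l},u_l)\ \ (1\le l\le k)\qquad\text{and}\qquad\mathsf{Sum}(u_k,0,x_i).$$

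Read $\mathsf{Op}(x,x,a)$ as saying that $x$ has value $a$. The constant $0$ has value $0$.

Fix $c\in C_n$ and put $\alpha_i=\mathsf{Op}(x_i,x_i,c_i)$. Choosing the bits of $c$ and their partial sums as values gives a supported solution that contains all $\alpha_i$. In any solution, if $\alpha_j$ is present for all coordinates $j\neq i$ of a check containing $i$, then the key forces $\alpha_i$. By (U), a solution therefore misses either none of the $\alpha_i$ or at least $\delta n$ of them.

Let $\mathcal J$ be as in the statement, with size $m$. Choose an inclusion-minimal type $y$ whose worlds contain all $\alpha_i$. For each $i$, choose $\kappa_i$ with $y\in T(\kappa_i,\alpha_i)$. Let $e_i\subseteq y$ be the set of equalities in the conjunction that defines $T(\kappa_i,\alpha_i)$. Inequalities that hold in $y$ also hold in its subsets. So every type between $e_i$ and $y$ produces $\alpha_i$.

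We show that $O(\log|\Theta|)$ of the sets $e_i$ generate $y$ as an equivalence relation. Start from the identity relation and add sets $e_i$ one at a time. Call a class of the current relation *open* if it is not a class of $y$.

For an open class $D$, split the class of $y$ that contains it into $D$ and the rest. The result is a type $y'\subsetneq y$. By minimality, its worlds miss some $\alpha_i$, hence at least $\delta n$ of them. For each missed $\alpha_i$, the set $e_i$ is not contained in $y'$, so it joins $D$ to another open class.

By averaging, a single $e_i$ does this for at least a $\delta$ fraction of the open classes. Adding it multiplies the number of open classes by at most $1-\delta/2$. After $O(\log|\Theta|)$ steps no class is open, and the current relation is $y$.

Each $e_i$ is determined by a conditional fact and by one of the $2n$ facts $\mathsf{Op}(x_i,x_i,b)$. By the key, different codewords give different types $y$. Hence

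$$2^{n/2}\le(2nm+1)^{O(\log(m+n))},$$

and so $m\ge2^{\Omega(\sqrt n)}$. ∎

## 8 Connections with Other Work and Open Questions

Conditional instances go back to Imieliński and Lipski (1984). Abiteboul et al. (1991) studied the complexity of querying them, and Grahne (1989) introduced Horn tables. In data exchange, they appear in the conditional chase of Grahne and Onet (2011) and in the work of Arenas et al. (2013) on incomplete sources. Onet (2016) gives exact table representations for a different closed-world semantics. These works concern what can be represented and how it can be computed or queried. We are not aware of an earlier classification of condition languages by size, or of an earlier superpolynomial size bound for Horn conditions with arbitrary auxiliary nulls.

The closest work is Calautti et al. (2023). In the presence of EGDs, they obtain sound answers by rewriting the query, and they leave open whether the rewriting is exact for positive queries. For weakly-acyclic settings with a solution, Theorem 2 achieves exactness for positive queries without any rewriting, and Theorem 3 achieves it for all queries.

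Several size bounds are known for other representations. Molinaro et al. (2009) prove exponential bounds for disjunctive databases that represent repairs. Berkholz and Vinall-Smeeth (2025) prove a dichotomy for factorized join results. Monotone complexity has been applied to query rewritings by Kikot et al. (2012) and to Datalog provenance by Deutch et al. (2014), and Theorem 7 follows that approach. There the variables of the formula are given in advance. The additional step here is to show that a positive representation cannot avoid them.

Lemma 8 is related to the study of which languages are ranges of simple maps (Beyersdorff et al. 2013). Filmus et al. (2023, Proposition 4.1) show that if a Boolean map has a good code as its range, then some output bit depends on linearly many input bits. This gives no superpolynomial bound here, since a short condition may mention every null. Lovett and Viola (2012) show that small bounded-depth circuits cannot sample a good code almost uniformly. This does not apply either, since a world may arise from very few valuations, as it does in Section 4.

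Our proofs borrow several known ideas. Step 1 of Lemma 8 is in the spirit of the rank argument of Ehrenfeucht and Haussler (1989). Step 3 is a robust sunflower argument in the tradition of Razborov (1985) and Rossman (2014). The random orders in Step 4 are inspired by the coding lemma of Paturi et al. (1999). The merging process in Theorem 11 is that of Borůvka's spanning tree algorithm.

Three questions remain. First, we have not determined the best exponents in Theorems 9 and 11. Second, Theorem 3 classifies languages over all weakly-acyclic settings, and it would be useful to know which individual settings have small Horn representations. Finally, the representation of Section 4 was designed for size alone, and we do not know how well polynomial-time approximation algorithms for certain answers can perform on it.
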